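# On balanced multipole trees and source distributions with tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric fast multipole methods cut each box at the median of its sources, and their number of interactions is expected to be linear in the number $N$ of sources. We show that this fails for common random data. Let the sources be independent, with density comparable to $(1+|x|)^{-D-\alpha}$ on $\mathbf R^D$, $D\ge2$, as in the Plummer model. Under the $\theta$-criterion with tight enclosing balls, median cuts along each axis in turn give order $N^{2-1/D}$ interactions on average. With high probability, *every* complete tree with axis-parallel cuts and nonempty leaves of bounded size gives order at least $N\log^{D-1}N$. Cutting the longest side attains this bound, and a small fraction of massless points restores a linear count. For normally distributed sources and cyclic median cuts we find the exact exponent, which has a transition at $\theta=1/3$.

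## 1. Motivation

A fast multipole method (FMM) [10] evaluates
$$\Phi(x_i)=\sum_{j\ne i}G(x_i,x_j),\qquad x_1,\dots,x_N\in\mathbf R^D,$$
by sorting the sources into a tree of boxes. At a fixed accuracy and leaf size, the arithmetic is proportional to the number $W$ of interacting pairs of boxes. Engblom [8] proposed to cut every box at the median of its sources along each axis. The tree is then complete, its memory layout is static, and boxes communicate within one level. He estimated $W$ to be proportional to $N$, in agreement with timings for sources in a bounded domain. The estimate recurs in [9,11], and in [9] the shape of a box guides the direction of the cut. A three-dimensional code is described in [4].

With an unbalanced tree, $O(N)$ well-separated pairs suffice for every point set [5]. The negative results we know of concern specially built point sets, as in [1]. The closest is Anderson's worst-case bound $\Theta(N\log^3N\log\Delta)$ for particle-to-cluster evaluation on a $k$-d tree, where $\Delta$ is the separation ratio [2]. Polylogarithmic packing bounds for longest-side cuts are proved in [7]. For uniform random sources and leaves of at least logarithmic size, cyclic median cuts give boxes of bounded aspect ratio with high probability [3]. We know of no earlier superlinear bound for samples from a fixed distribution that covers every balanced choice of axis-parallel cuts.

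Section 2 gives the precise setting. Sections 3 and 4 establish the following bounds. The first holds with high probability. The others concern the mean for median cuts and tight balls.

| Sources | Axis-parallel cuts | Interactions |
|---|---|---|
| algebraic tails | any balanced choice | $\ge cN\log^{D-1}N$ |
| algebraic tails | cyclic | $\Theta(N^{2-1/D})$ |
| algebraic tails | longest side | $\Theta(N\log^{D-1}N)$ |
| algebraic tails | longest side, with massless points | $O(N)$ |
| normal | cyclic | $N^{2-g/D+o(1)}$ |

Here $g=2$ for $\theta\ge1/3$, and $g$ decreases to $1$ as $\theta\to0$. For the Plummer model, the cyclic mesh thus costs $N^{5/3}$ and the best balanced mesh costs $N\log^2N$.

## 2. Balanced trees and source assumptions

Fix $D\ge2$ and $\theta\in(0,1)$. The sources are independent with law $\mu$ and density $\rho$. The positive constants $c,C$ may depend on the fixed parameters, but not on $N$. We write $X\asymp Y$ for $cY\le X\le CY$.

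**Criterion 2.1** ($\theta$-criterion [8]). Two balls with radii $r_1\ge r_2$ and centres at distance $d$ are *well separated* if $r_1+\theta r_2\le\theta d$.

**Definition 2.2** (Pyramid). A *box* is a product of intervals $(z,z']$, which may be infinite. A *pyramid* is a complete binary tree of boxes, of depth $n=DL$ and with root $\mathbf R^D$, in which every cut is orthogonal to a coordinate axis. *Level* $\ell$ consists of the boxes at depth $D\ell$. The pyramid is *$b$-balanced* if each leaf holds at least one and at most $b$ sources.

Each box $I$ is given a ball of radius $r_I$ that contains its sources. Couplings are defined as in [8]. The root is strongly coupled to itself. Two boxes whose parents on the previous level are strongly coupled become weakly coupled if they are distinct and well separated. Otherwise they remain strongly coupled.

Let $S_\ell$ count the ordered strongly coupled pairs on level $\ell$. Let $W$ be $S_L$ plus the number of ordered weakly coupled pairs on all levels. Then
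$$\max_\ell S_\ell\le W\le4^D\sum_{\ell<L}S_\ell. \tag{2.1}$$
Removing the last $h$ levels changes $W$ by a factor of at most $4^{Dh}$.

Put $\kappa=(1-\theta)/(2\theta)$. If $I$ and $J$ are on the same level and hold sources $x,x'\in I$ and $y\in J$, then
$$|y-x|<\kappa|x-x'|\quad\Longrightarrow\quad I\text{ and }J\text{ are strongly coupled.} \tag{2.2}$$
Indeed, if these boxes or a pair of their ancestors were well separated, we would have $|y-x|\ge d-r_1-r_2\ge2\kappa r_1\ge\kappa|x-x'|$. Conversely, if $I$ and $J$ are strongly coupled and $r_J\le r_I$, then
$$\text{all sources of }J\text{ lie within }r_I/\theta+2r_J\text{ of the centre of the ball of }I. \tag{2.3}$$

**Definition 2.3** (Median pyramid). Let $N=s2^n-1$, with $s\ge2$ a fixed integer. Initially all sources are *free*. A box is cut through the median of its free sources in the chosen direction. The median source becomes a *pivot*. It belongs to the lower half and is ignored when later medians are computed. The *cyclic* pyramid uses the directions $1,\dots,D$ in turn.

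Almost surely a box contains at most one pivot for each upper face, so a median pyramid is $(s+D)$-balanced.

**Assumption 2.4** (Tight balls). The radius $r_I$ is at most half the diagonal of the bounding box of the sources in $I$.

Only the upper bounds use this assumption. All lower bounds hold for arbitrary enclosing balls.

**Assumption 2.5** (Algebraic tails). For some $\alpha>0$, we have $\rho(x)\asymp\langle x\rangle^{-D-\alpha}$ on $\mathbf R^D$, where $\langle x\rangle=1+|x|$.

The Plummer density, proportional to $(1+|x|^2)^{-5/2}$, has $D=3$ and $\alpha=2$.

## 3. Analysis

### 3.1 Boxes under algebraic tails

Let Assumption 2.5 hold. For a box $Q$ with side lengths $w_i\in(0,\infty]$, put $R=R_Q=\inf_Q\langle x\rangle$ and $u_i=\min(w_i,R)$.

At its point nearest the origin, $Q$ contains a box with sides $u_i$ on which $\langle x\rangle\le CR$. For $t\ge1$, the part of $Q$ where $tR\le\langle x\rangle<2tR$ has volume at most $(4t)^D\prod u_i$. Summing over dyadic shells gives
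$$\mu(Q)\asymp R^{-D-\alpha}\prod_iu_i,\qquad \mu\big(Q\cap\{\langle x\rangle\ge tR\}\big)\le Ct^{-\alpha}\mu(Q). \tag{3.1}$$
The same sum inside a hyperplane shows that, conditionally on $Q$, the $i$th coordinate has density at most $C/u_i$.

Suppose that a cut at position $z$ in direction $i$ leaves at least a fraction $\beta$ of $\mu(Q)$ in each half. Then each half $Q'$ satisfies
$$R_{Q'}\le C\beta^{-1/\alpha}R_Q,\qquad |z|\le C\beta^{-1/\alpha}R_Q,\qquad w_i(Q')\ge c\beta\min(w_i,R_Q). \tag{3.2}$$
The first bound follows from (3.1). The second follows because one half has $R_{Q'}\ge|z|$, and the third from the bound on the density.

Put $M=1+1/\kappa$. Call a box *stretched* if it holds sources $x,x'$ with $\langle x'\rangle>M\langle x\rangle$. In that case $\kappa|x-x'|>1+|x|$. By (2.2), a stretched box is strongly coupled to every box on its level that has a source in the unit ball.

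### 3.2 Arbitrary balanced pyramids

We keep Assumption 2.5, and allow the directions and positions of all cuts to depend on the whole sample. Axis-parallel cuts must create many unbounded boxes, and each of these is likely to contain a stretched box. To make this hold for all pyramids at once, we describe each relevant cut by a bounded number of bits. Throughout, $N$ is large.

*Masses.* The Vapnik–Chervonenkis inequality for boxes [6, Chaps. 12–13] states that, except with probability $8(N+1)^{2D}e^{-N\delta^2/32}$, the fraction of sources in every box is within $\delta$ of its mass. Take $\delta=N^{-1/3}$ and assume this event.

In a $b$-balanced pyramid, $2^n\le N\le b2^n$, and a box at depth $k$ holds between $2^{n-k}$ and $b2^{n-k}$ sources. Hence
$$2^{-k}/(2b)\le\mu(Q)\le2b\,2^{-k}\qquad\text{at all depths }k\le h:=\lfloor n/4\rfloor. \tag{3.3}$$
Down to depth $h$, (3.2) therefore holds with a constant $\beta$. In particular, every finite endpoint of a side of $Q$ has modulus at most $CR_Q$.

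*Terminal boxes.* Descend from the root, and stop at a box if it has exactly one infinite side or has depth $h$. The resulting *terminal* boxes are disjoint and unbounded.

If a box has at least $e$ infinite sides, then one half has at least $e$ and the other at least $e-1$. This is the kind of count that produces the logarithms in [2,7]. By induction and Pascal's rule, a box with at least $e\ge1$ infinite sides at depth $h-j$ contains at least $\binom j{e-1}$ terminal boxes. Their total number $T$ thus satisfies
$$T\ge\binom h{D-1}\ge c\log^{D-1}N. \tag{3.4}$$

*Labels.* Label each box of this pruned tree with:

- the integer $\lfloor\log_2R_Q\rfloor$;
- for each infinite side, the sign of an infinite end, taking $+$ if both ends are infinite;
- for each finite side, the leftmost dyadic interval inside it with length in $(w_i/4,w_i/2]$.

A finite side lies inside the concentric sevenfold dilate of its dyadic interval.

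Given the label of a box, each half has only boundedly many possible labels. By (3.2), $R_Q$ grows by a bounded factor. A cut of a finite side leaves pieces of length at least $cw_i$, since $w_i\le CR_Q$. A finite piece of an infinite side has length at least $cR_Q$ and lies in $[-CR_Q,CR_Q]$. The other sides are unchanged.

There are at most $4^T$ binary trees with $T$ leaves. Hence the pyramids satisfying (3.3) produce at most $C_1^T$ labelled pruned trees with $T$ terminal boxes. This family does not depend on the sample.

*Test regions.* Let $\tau$ be a large constant. Consider a terminal box $Q$ with $e$ infinite sides, and let $a$ be the product of the lengths of its dyadic intervals. Define $t$ by
$$a\,t^{e-D-\alpha}=\tau/N.$$
By (3.1) and (3.3), $aR_Q^{e-D-\alpha}\ge cN^{-1/4}$. Thus $t/R_Q\to\infty$ uniformly, and all finite endpoints of $Q$ lie in $(-t,t)$.

Let $V$ be the product of the dyadic intervals and, in the infinite directions, the intervals $\pm[Mt,2Mt]$ with the recorded signs. Let $V'$ consist of the points with $\langle x\rangle>t$ whose coordinates in the finite directions lie in the sevenfold dilates. Both sets depend only on the label. We have $V\subset Q$ and $Q\cap\{\langle x\rangle>t\}\subset V'$. Assumption 2.5, summed over shells in the case of $V'$, gives
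$$\mu(V)\ge c\tau/N,\qquad\mu(V')\le C\tau/N,$$
with $c$ and $C$ independent of $\tau$.

Let $\sigma=2^{Dh_0}$ be another large constant. Say that $Q$ *succeeds* if $V$ holds a source $x'$ and fewer than $\sigma$ sources of $Q$ lie in $V'$. The box on level $L-h_0$ containing $x'$ lies in $Q$ and holds at least $\sigma$ sources. If $Q$ succeeds, one of these has $\langle x\rangle\le t$, so that box is stretched.

*The union bound.* Fix a labelled tree, and suppose that fewer than $T/2$ terminal boxes succeed in some pyramid with these labels. There are two possibilities.

1. At least $T/4$ of the disjoint sets $V$ are empty. This has probability at most $2^Te^{-c\tau T/4}$.
2. At least $T/4$ of the sets $V'$ hold $\sigma$ sources each, and all these sources are distinct because the terminal boxes are disjoint. Counting the choices of sources bounds the probability by $2^T\big((C\tau)^\sigma/\sigma!\big)^{\lceil T/4\rceil}$.

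Choose first $\tau$ and then $\sigma$ so that the two bounds sum to at most $(2C_1)^{-T}$. Now sum over the labelled trees and over all $T$ allowed by (3.4). The total is at most $C\exp(-c\log^{D-1}N)$.

Outside this event, every $b$-balanced pyramid has at least $T/2$ stretched boxes on level $L-h_0$. A fixed cube inside the unit ball holds at least $cN$ sources, and these occupy at least $cN/(b\sigma)$ boxes on that level. With (2.1) we obtain the main result.

**Theorem 3.1.** *Let Assumption 2.5 hold and fix $b$. With probability at least $1-C\exp(-c\log^{D-1}N)$, every $b$-balanced pyramid, with any choice of enclosing balls, satisfies*
$$W\ge cN\log^{D-1}N.$$

If the leaves hold between $\sigma$ and $2\sigma$ sources for a sufficiently large constant $\sigma$, the same proof finds stretched *leaves*. The argument for (2.2) then gives $cN\log^{D-1}N$ pairs of sources that lie in no well-separated pair of boxes, even if boxes on different levels may interact.

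### 3.3 Random medians

In this subsection $\rho$ is arbitrary. We consider median pyramids in which each direction is determined by the earlier cuts. Removing a fixed number of levels changes $W$ by a bounded factor, so **we may take $s$ to be as large a constant as needed**.

We use the standard description of median trees by beta variables (compare [6, Chap. 20]). Given the earlier cuts, the $2\nu-1$ free sources of a box are independent samples from $\mu$ conditioned on the box. The fraction $\beta$ of its mass below the cut therefore has the law $\mathrm{Beta}(\nu,\nu)$. Thus $\xi=|2\beta-1|$ has density at most $C\sqrt\nu\,(1-\xi^2)^{\nu-1}$. For $q\ge1$,
$$(1-\xi)^{-q}\le1+q2^{q+1}\xi(1-\xi^2)^{-q-1},$$
and integration gives $\mathbf E(1-\xi)^{-q}\le1+C_q\nu^{-1/2}$ when $\nu\ge2q+2$.

Specify a box by its *address*, the sequence of lower and upper halves leading to it. Put $\Gamma=\prod(1-\xi)^{-1}$, taken over the cuts on this path. The factors are independent and the values of $\nu\ge s$ form a geometric sequence, so
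$$\mathbf E\,\Gamma^q\le C_q\qquad\text{if }s\ge2q+2.$$
A similar product is used for uniform sources in [3]. Every cut on the path leaves at least a fraction $1/(2\Gamma)$ on both sides. Any product of $j$ of these fractions, from distinct cuts, is within a factor $\Gamma$ of $2^{-j}$.

We write $X\lesssim Y$ for $X\le C\Gamma^CY$. If $Y$ is deterministic, this implies $\mathbf EX\le CY$.

Next we pass from masses to counts. Take $N-1$ or $N$ independent uniform variables on $[0,1]$, and let $F(j)$ count those below $j/N$. Set
$$Z=4+\sum_{j=0}^N\big[(F(j)-2j)_++(j/4-F(j))_+\big].$$
Since $t_+\le\exp t$, the binomial moment generating function bounds the mean of each of the two terms by $\exp(-j/20)$. Hence $\mathbf EZ\le C$.

Condition on a source $x$, and apply this to the masses of the balls about $x$ that reach the other sources. Simultaneously for all balls $B$ centred at $x$,
$$N\mu(B)/4-Z_x\le\#\{\text{sources in }B\}\le2N\mu(B)+Z_x,\qquad\mathbf EZ_x\le C.$$
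The same holds for any family of half-spaces with a fixed outer normal.

Choose two free sources $x_I,x_I'$ at random in each box $I$, and let $w(I)$ be its longest side. Charge each strongly coupled pair to the box with the larger ball. A box at depth $k=D\ell$ holds at least $N2^{-k}/2$ sources, and $\mathbf E\sum_xZ_x\le CN$. Under Assumption 2.4, (2.3) therefore gives
$$\mathbf ES_\ell\le C2^k\Big(1+\mathbf E\sum_{I\text{ on level }\ell}\mu\big(B(x_I,Cw(I))\big)\Big). \tag{3.5}$$
Likewise, (2.2) gives
$$\mathbf EW\ge cN\,\mathbf E\sum_{\text{leaves }I}\mu\big(B(x_I,\kappa|x_I-x_I'|)\big). \tag{3.6}$$
In (3.6) a term $-CN$ has been absorbed by using $W\ge2^n$.

### 3.4 Cyclic cuts and algebraic tails

Let Assumptions 2.4 and 2.5 hold. The cyclic pyramid has at least $2^{(D-1)L}$ unbounded leaves. Condition on the cuts and take one such leaf $I$. By (3.1), $\langle x_I\rangle\le C_0R_I$ with probability at least $1/2$, for a suitable $C_0$. Translate the box with sides $u_i$ from Section 3.1 by a large multiple of $R_I$ in an infinite direction. This shows that, independently, $\langle x_I'\rangle>MC_0R_I$ with probability at least $c$. When both events occur, the ball in (3.6) contains the unit ball. Hence $\mathbf EW\ge cN2^{(D-1)L}$.

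For the upper bound, put $m=2^\ell$ and $\omega=w(I)/R_I$. If $\omega\le c_0$ for a small constant $c_0$, the ball in (3.5) lies where $\langle x\rangle\asymp R_I$, and
$$\mu\big(B(x_I,Cw(I))\big)\le C\omega^DR_I^{-\alpha}. \tag{3.7}$$
Let $\eta$ be the finite measure $(1+|t|)^{-1-\alpha}dt$ on the line. The right side of (3.7) is at most $C$ times the $\eta$-measure of the longest side of $I$. The sum over the boxes of the $\eta$-measures of their $i$th sides is preserved by cuts in direction $i$ and doubled by the other cuts. So the boxes with $\omega\le c_0$ contribute at most $Cm^{D-1}$ to the sum in (3.5).

It remains to count the boxes with $w_i>c_0R_I$ for a given $i$. At most $2m^{D-1}$ have $w_i=\infty$. Each of the others has a first ancestor $Q_0$, on some level $\ell_0\le\ell$, whose $i$th side is finite. There are at most $C2^{(D-1)\ell_0}$ possible addresses for $Q_0$. By (3.2),
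$$H:=\max\big(1,\,w_i(Q_0)/R_{Q_0}\big)\lesssim1.$$

Below $Q_0$ we have $\min(w_i,R)\ge w_i/H$. By (3.2), a cut in direction $i$ divides the side in proportions $\lambda$ and $1-\lambda$, both at least $c(1-\xi)/H$. Thus $\lambda^2+(1-\lambda)^2$ has conditional mean at most $1-c/H$. The other cuts double $\sum w_i^2$. Given the cuts leading to $Q_0$, the mean of $\sum_{I\subset Q_0}(w_i/R_I)^2$ is therefore at most
$$H^2\big(2^{D-1}(1-c/H)\big)^{\ell-\ell_0}\le\frac{CH^4\,2^{(D-1)(\ell-\ell_0)}}{(1+\ell-\ell_0)^2}.$$
Taking expectations and summing over $Q_0$ and $\ell_0$ gives $Cm^{D-1}$ again. Hence $\mathbf ES_\ell\le Cm^{2D-1}$, and (2.1) completes the proof of the following.

**Theorem 3.2.** *Under Assumptions 2.4 and 2.5, the cyclic median pyramid has $\mathbf EW\asymp N^{2-1/D}$.*

### 3.5 Cyclic cuts and normal sources

Now let $\mu$ be the standard normal law, and keep Assumption 2.4. Write $\varphi$ and $\Psi$ for the one-dimensional density and upper tail. We use that $\Psi$ is log-concave, that $(-\log\Psi)'(t)\ge t$, and that $\varphi\asymp v\sqrt{\log(1/v)}$ with $v=\min(\Psi,1-\Psi)$. The exponent will be governed by
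$$g(\kappa)=\min_{y\ge0}\big[(1+y)^2+(1-\kappa y)_+^2\big]=\begin{cases}2,&\kappa\le1,\\ (1+\kappa)^2/(1+\kappa^2),&\kappa\ge1.\end{cases}$$
The first square measures the rarity of an outlier that enlarges a ball. The second measures how little mass the enlarged ball reaches.

*Side lengths.* On level $\ell\ge1$, with $m=2^\ell$, the address gives each side $(z,z']$ an index $j\in\{0,\dots,m-1\}$, counted from $+\infty$. Since $\mu$ is a product measure, the numbers
$$\Psi(z'),\qquad\Psi(z)-\Psi(z'),\qquad1-\Psi(z)$$
are sums of products of mass fractions along the path. They are therefore within a factor $\Gamma$ of $j/m$, $1/m$ and $(m-1-j)/m$, respectively. By symmetry we take $j<m/2$. The side is finite if $j\ge1$, and then its length satisfies
$$w\le\frac{C\Gamma^2}{j\sqrt{\log(m/j)}}. \tag{3.8}$$

The estimates (3.9), (3.10) and (3.12) below are trivial if $m$ is bounded or $\Gamma>m^{1/8}$, since their left sides are at most $1$. In proving them we exclude these cases. All finite endpoints then have modulus at most $2\sqrt{\log m}$.

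If $j>\sqrt m$, then (3.8) gives $w\le Cm^{-1/4}$. If $1\le j\le\sqrt m$, then $z\ge c\sqrt{\log m}$ and
$$zw\le\log\big(\Psi(z)/\Psi(z')\big)\le\log(2\Gamma^2).$$
In both cases $\exp(w\sqrt{\log m})\lesssim1$. We combine this with the inequality $\varphi(t+y)\le\varphi(t)\exp|ty|$.

For a bounded box whose longest side has index $j$, the ball in (3.5) projects to an interval of mass $\lesssim1/m$ in that direction. In any other direction its projection has mass at most $Cw(I)$. Thus
$$\mu\big(B(x_I,Cw(I))\big)\lesssim\frac1{mj\sqrt{\log(m/j)}}. \tag{3.9}$$
Similarly, if a box has a side $(z,\infty)$ and a finite side of length $w'$, then
$$\Psi(z-Cw')\lesssim1/m. \tag{3.10}$$

*Upper bound.* Fix a small $\varepsilon>0$ and divide the strongly coupled pairs into three classes.

The first class contains the pairs in which both boxes are unbounded, or in which one has at least two infinite sides. There are at most $Cm^{2D-2}$ such pairs.

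In the second class one box $J$ is bounded and $r_J\ge\varepsilon r_I$. Charge the pair to $J$, as in (3.5) but with a larger constant. Summing (3.9) over addresses and directions bounds the mean number of these pairs by $Cm^{2D-2}\sqrt{\log m}$.

In the third class $I$ has exactly one infinite side, say $(z,\infty)$ in direction 1, and $r_J<\varepsilon r_I$. Let $z+Y$ be the largest first coordinate of a source in $I$, and let $w'$ be the longest finite side of $I$. Then $r_I\le Y/2+Cw'$, and the centre of the ball has first coordinate at least $z+Y-r_I$. By (2.3), all sources of $J$ have first coordinate at least
$$z-(\kappa+\varepsilon)Y-Cw'.$$
Put $\kappa'=\kappa+2\varepsilon$. Distinguishing whether $Cw'\le\varepsilon Y$, we see that this half-space has mass at most $\Psi(z-\kappa'Y)+\Psi(z-C'w')$. By (3.10) and the count for half-spaces, the mean size of the class is at most
$$Cm^{2D-2}+Cm^{2D-1}\max_{\text{addresses}}\mathbf E\,\Psi(z-\kappa'Y). \tag{3.11}$$

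Let $\sigma=N/m^D$. Given the cuts down to level $\ell$, the first coordinates of the sources in $I$ have intensity at most $C\sigma\varphi/\Psi(z)$. This includes the pivots. At most $D$ of them can lie in $I$, and each has a first coordinate that is normal conditioned on an interval containing $(z,\infty)$.

Suppose first that $\theta>1/3$, so that we may take $\kappa'<1$. Put $U=\Psi(z+Y)/\Psi(z)$. Log-concavity gives $\Psi(z-\kappa'Y)\le\Psi(z)U^{-\kappa'}$. Also $\mathbf P(U<v\mid\text{cuts})\le C\sigma v$. Hence (3.11) is at most $Cm^{2D-2}\sigma^{\kappa'}$, which sums over the levels to $O(N^{2-2/D})$. The three classes together give
$$\mathbf EW\le CN^{2-2/D}\sqrt{\log N}.$$

Suppose next that $\theta\le1/3$, and write $g'=g(\kappa')$. We use $\Psi(t)\le\exp(-t_+^2/2)$ and split the following integral at $y=z$:
$$\begin{aligned}\mathbf E\big[\Psi(z-\kappa'Y)\mid\text{cuts}\big]&\le\frac{C\sigma}{\Psi(z)}\int_0^\infty\varphi(z+y)\Psi(z-\kappa'y)\,dy\\&\le\frac{C\sigma(1+z)\exp(-g'z^2/2)}{\Psi(z)}\lesssim\sigma m^{1-g'}\log^{3/2}m.\end{aligned} \tag{3.12}$$
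The last step uses $\exp(-z^2/2)\le C(1+z)\Psi(z)$. Summing (3.11) over the levels gives $\mathbf EW\le CN^{2-g'/D}\log^{5/2}N$, and $g'\to g(\kappa)$ as $\varepsilon\to0$.

*Lower bound.* Let $m=2^L$, and choose a constant $\Gamma_0$ with $\mathbf P(\Gamma\le\Gamma_0)\ge1/2$. Consider leaves with $\Gamma\le\Gamma_0$ whose indices in the directions $2,\dots,D$ lie in $[m/4,m/2]$. Their coordinates in these directions are bounded.

Take index $0$ in direction 1, so that $z^2=(2+o(1))\log m$, and fix $0<y<1/\kappa$. With conditional probability $m^{1-(1+y)^2-o(1)}$, the first coordinate of $x_I$ is below $z+1$ and that of $x_I'$ is above $(1+y)z$. The ball in (3.6) then contains a unit ball centred at $\big((1-\kappa y)z+C,0,\dots,0\big)$. This unit ball has mass $m^{-(1-\kappa y)^2-o(1)}$. There are at least $cm^{D-1}$ such addresses. Optimizing over $y$ gives $\mathbf EW\ge N^{2-g(\kappa)/D-o(1)}$.

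For $D=2$, take instead an index $1\le j\le\sqrt m$ in direction 1. On that side $\varphi\asymp j\sqrt{\log m}/m$, so its length is $w\asymp1/(j\sqrt{\log m})$. With probability at least $c$ we have $|x_I-x_I'|\ge w/3$, and the ball in (3.6) then has mass at least $cw/m$. Summing over addresses gives $\mathbf EW\ge cN\sqrt{\log m}$.

Substituting $\kappa=(1-\theta)/(2\theta)$, we have proved the following.

**Theorem 3.3.** *For standard normal sources and under Assumption 2.4, the cyclic median pyramid has*
$$\mathbf EW=N^{2-g/D+o(1)},\qquad g=\begin{cases}2,&\theta\ge1/3,\\[2pt] \dfrac{(1+\theta)^2}{1-2\theta+5\theta^2},&\theta\le1/3.\end{cases}$$
*If $D=2$ and $\theta>1/3$, then $\mathbf EW\asymp N\sqrt{\log N}$.*

The values $\theta=\exp(-1)$ and $\theta=1/2$ suggested in [8] both lie above the transition. In the plane, $\theta=1/4$ gives the exponent $27/26$. In three dimensions the exponent is at least $4/3$ for every $\theta$. The normal samples timed in [8] were truncated to a square, so the theorem does not apply to those experiments.

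## 4. Implementation

We now show that the order in Theorem 3.1 is attained, and that the theorem depends on the leaves being nonempty. Assumptions 2.4 and 2.5 hold throughout.

The *longest-side* median pyramid, a version of the rule in [7,9], always cuts a longest side of the box. Infinite sides count as equally long, and ties go to the lowest index. The address of an unbounded box is then fixed by at most $D$ signs and by the at most $D-1$ depths at which a side became finite. So there are at most $2^D(k+1)^{D-1}$ unbounded boxes at depth $k$, and their addresses are deterministic.

Let $I$ have depth $k$. Let $Q_0$ be its first bounded ancestor, possibly $I$ itself, or let $Q_0=I$ if $I$ is unbounded. Write $k_0$ for the depth of $Q_0$. Every finite side of $Q_0$ came from cutting an infinite side, so it has length $\gtrsim1$ by (3.2). Then (3.1) and $\mu(Q_0)\lesssim2^{-k_0}$ give
$$R_I^{-1}\le R_{Q_0}^{-1}\lesssim2^{-k_0/(D+\alpha)}. \tag{4.1}$$

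Suppose that $I$ is bounded. By (3.2), $w(Q_0)\lesssim R_{Q_0}$, so $\rho$ varies by a factor $\lesssim1$ on $Q_0$. The volumes therefore satisfy $|I|/|Q_0|\lesssim2^{k_0-k}$. Moreover, in each direction,
$$\frac{w_i(I)}{w_i(Q_0)}\gtrsim\frac{w(I)}{w(Q_0)}.$$
This is clear if the side has not been cut since $Q_0$. Otherwise it was a longest side just before its last cut, and by (3.2) that cut kept a fraction $\gtrsim1$ of it. Multiplying over $i$ gives $\omega^D\lesssim2^{k_0-k}$.

Use (3.7) if $\omega\le c_0$, and $1\le C\omega^{2D}$ otherwise. With (4.1) this gives
$$\mu\big(B(x_I,Cw(I))\big)\lesssim2^{k_0-k}2^{-ck_0}+4^{k_0-k}. \tag{4.2}$$
The bound also holds for unbounded $I$, where $k_0=k$. At most $C(k_0+1)^{D-1}2^{k-k_0}$ addresses have a given $k_0$. So (3.5) yields $\mathbf ES_\ell\le C2^k(k+1)^{D-1}$. Summing over the levels and using Theorem 3.1 for the lower bound, we obtain the following.

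**Theorem 4.1.** *Under Assumptions 2.4 and 2.5, the longest-side median pyramid has $\mathbf EW\asymp N\log^{D-1}N$.*

The logarithms come from a few remote boxes, and padding can leave most of these without sources. Fix $\varepsilon\in(0,1)$ and draw $N$ independent points. Each is a source with density $\rho$ with probability $1-\varepsilon$. Otherwise it is a *massless point* with density proportional to $\langle x\rangle^{-D-\alpha/2}$. Build the longest-side pyramid and its balls on all $N$ points. Omit every pair in which one of the boxes holds no true source.

The mixture satisfies Assumption 2.5 with exponent $\alpha/2$, so (4.1) and (4.2) apply with that exponent. Given the positions, a point at $x$ is a true source with probability at most $C\langle x\rangle^{-\alpha/2}$. A box $I$ at depth $k$ thus holds a true source with conditional probability at most
$$\min\big(1,\,CN2^{-k}R_I^{-\alpha/2}\big)\lesssim(N2^{-k})^{1/2}2^{-ck_0},$$
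where we used $\min(1,y)\le\sqrt y$. Insert this factor in the sum in (3.5), and bound the right side of (4.2) by $2\cdot2^{k_0-k}$. The result is
$$\mathbf ES_\ell\le C2^k\Big(1+(N2^{-k})^{1/2}\sum_{k_0\ge0}(k_0+1)^{D-1}2^{-ck_0}\Big)\le C\sqrt{N2^k},$$
which sums over the levels to $O(N)$.

**Theorem 4.2.** *Under Assumptions 2.4 and 2.5, and for each fixed $\varepsilon\in(0,1)$, the padded longest-side pyramid has $\mathbf EW\le C_\varepsilon N$.*

The padded tree is still complete, and its boxes still communicate within one level.

## 5. Conclusions

For independent sources with algebraic tails, the least order of interactions among balanced axis-parallel pyramids with nonempty leaves is $N\log^{D-1}N$, for every fixed $\theta$ and leaf size. With tight balls, longest-side median cuts attain this order, while cyclic median cuts give $N^{2-1/D}$. An arbitrarily small fixed fraction of massless points reduces the longest-side count to $O(N)$.

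For normal sources in the plane, cyclic median cuts with tight balls give $N\sqrt{\log N}$ when $\theta>1/3$ and a power of $N$ greater than one when $\theta<1/3$.

These results are asymptotic. They count interactions and exclude the construction of the tree, and we have run no numerical experiments. The lower bound does not cover oblique cuts.
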